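# THE SPECTRUM OF IDENTIFICATION IN THE LIMIT

Claude

*Autonomous unpublished manuscript*

Klette [7] proved that if a strategy identifies at least one recursive function in the limit, then the index set of all functions it identifies lies between two fixed 1-degrees. He also introduced the *spectrum*, which consists of the degrees that remain least when an identifiable set is enlarged. He left open whether the spectrum fills the segment between the two bounds. We settle two questions:

(A) Which degrees of the segment are attained by strategies, and which belong to the spectrum?

(B) How large are the spectrum and its complement in the segment?

Both parts of (A) have the same answer: exactly the degrees of the segment that contain the index set of some set of total recursive functions. As to (B), below each of its elements other than the least, the spectrum embeds every countable partial order and omits infinitely many degrees of the segment.

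## 1. Introduction

We keep the notation of [7] and refer to [11] for recursion theory. Thus $\varphi$ is a Gödel numbering and $\mathcal R$ is the set of total recursive functions. We write $W_z$ for the domain of $\varphi_z$, and $W_{z,s}\subseteq[0,s]$ for the part enumerated in $s$ steps. The halting set is $K$. The *index set* of a set $U$ of partial recursive functions is $\Omega U=\{z\mid\varphi_z\in U\}$. Put
$$\Theta N=\Omega\mathcal R,\qquad \Omega\mathrm{Bound}=\{z\mid \varphi_z\text{ is total and bounded}\},$$
$$\mathrm{Fin}=\{z\mid W_z\text{ is finite}\},\qquad \mathrm{Cof}=\{z\mid W_z\text{ is cofinite}\}.$$
The 1-degree of $A$ is $d_1(A)$. By padding, every $m$-reduction to an index set can be made injective.

A *strategy* is a total recursive function $F$. Its hypotheses about a function $g$ are the numbers $F(g^t)$, where $g^t$ is the coded string $g(0)\dots g(t)$. For $a\in N$, the relation $\varphi_e=^a g$ means that $\varphi_e$ is undefined or differs from $g$ at no more than $a$ arguments.

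**Definition 1** (cf. [4], [5], [7]). For a strategy $F$ and $a\in N$ let
$$L^a(F)=\{g\in\mathcal R\mid e=\lim_t F(g^t)\text{ exists and }\varphi_e=^a g\},$$
$$B^a(F)=\{g\in\mathcal R\mid \varphi_{F(g^t)}=^a g\text{ for almost all }t\}.$$
The class $\mathrm{GN}^a$ consists of the subsets of the sets $L^a(F)$. The class $\mathrm{BC}^a$, for *behaviourally correct* identification, consists of the subsets of the sets $B^a(F)$. We write $L(F)$ for $L^0(F)$ and $\mathrm{GN}$ for $\mathrm{GN}^0$; the latter class is now usually called EX. Finally, $\mathrm{NUM}$ consists of the sets $\{\varphi_{s(i)}\mid i\in N\}\subseteq\mathcal R$ with $s\in\mathcal R$, and $\mathrm{NUM}^\subseteq$ of their subsets.

One has $\mathrm{NUM}^\subseteq\subseteq\mathrm{GN}\subseteq\mathrm{GN}^a\subseteq\mathrm{BC}^a$, the first inclusion being due to Gold [5].

**Definition 2** (Klette [7]). The *segment* from $\Theta N$ to $\Omega\mathrm{Bound}$ is
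$$\mathrm{Sgm}=\{d_1(A)\mid \Theta N\le_1A\le_1\Omega\mathrm{Bound}\}.$$
The *spectrum* $\mathrm{Sp}(\mathcal U)$ of a class $\mathcal U$ consists of the degrees $d_1(\Omega U)$ of those nonempty $U\in\mathcal U$ for which $\Omega U\le_1\Omega V$ whenever $U\subseteq V\in\mathcal U$.

**Example 1.** The set of constant functions with value in $\mathrm{Fin}$ has an index set equivalent to $\Omega\mathrm{Bound}$. Adding the remaining constant functions preserves identifiability and lowers the index set to $\Pi_2$. To put a degree into the spectrum, one needs a coding that no identifiable enlargement can destroy.

Lewis [8] obtained

(1) $d_1(\Omega U)\in\mathrm{Sgm}$ for every $U\in\mathrm{NUM}$.

Klette ([7], Theorem 1 and Conclusion 1; see also [6]) extended this to

(2) $d_1(\Omega L(F))\in\mathrm{Sgm}$ whenever $L(F)\neq\emptyset$;

(3) $\mathrm{Sp}(\mathrm{GN})\subseteq\mathrm{Sgm}$.

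He left open whether (3) is proper, and we know of no later answer. Brandt [3] treated partial recursive functions and showed that every identifiable set has an identifiable superset with index set in $\Sigma_3\cap\Pi_3$. Beros [1] classified index sets of a different kind, whose elements code whole learnable families.

Theorem 1 below replaces (2) and (3) by an exact description. Theorem 2 shows that (2) covers strictly more degrees than (1), although the bounds agree. Theorem 3 answers (B), and Theorem 4 gives an identifiable set whose identifiable supersets have no least index set degree. Theorem 5 shows that the spectrum of $\mathrm{BC}^a$ reaches the $\Sigma_3$-complete degree.

Several of our tools have older sources. The reducibility of Definition 3 is Ershov's partial many-one reducibility with an added $\Pi_2$ condition; see Mohrherr [9] for the connection of the former with index sets. The way we force errors of a strategy comes from the separation arguments of [2] and [4]. Families of sets whose sizes are governed by $|W_n|$ occur in [1], Example 1.8. Lemma 4 adapts Sacks's splitting method (see [13]), and Lemma 5 is a known property of index sets.

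## 2. Index sets

Let $\mathrm{Diff}$ be the class of sets $P\cap X$ with $P\in\Pi_2$ and $X\in\Sigma_2$. We recall that $\Omega\mathrm{Bound}$ is complete for this class. It belongs to $\mathrm{Diff}$, since totality is $\Pi_2$ and boundedness of the range is $\Sigma_2$. Conversely, let $P=p^{-1}(\Theta N)$ and $X=r^{-1}(\mathrm{Fin})$ with $p,r\in\mathcal R$. The function that on input $t$ waits for $\varphi_{p(n)}(t)$ and then outputs $|W_{r(n),t}|$ is total and bounded exactly when $n\in P\cap X$. Hence

(4) $\mathrm{Sgm}=\{d_1(A)\mid A\in\mathrm{Diff}\text{ and }\Theta N\le_1A\}$.

**Definition 3.** Write $A\preceq B$ if
$$A=P\cap\psi^{-1}(B)$$
for some $P\in\Pi_2$ and some partial recursive $\psi$. Further, let
$$J(A)=\Omega\{g\in\mathcal R\mid g(0)\in A\}.$$

Preimages under partial recursive functions preserve both $\Pi_2$ and $\Sigma_2$. So $\preceq$ is a preorder extending $\le_m$, and $\Pi_2$ and $\mathrm{Diff}$ are closed downwards under it. Taking $\psi$ constant shows that $P\preceq B$ whenever $P\in\Pi_2$ and $B\ne\emptyset$.

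**Lemma 1.** *If $U\subseteq\mathcal R$, then $A\preceq\Omega U$ is equivalent to $A\le_1\Omega U$, and $J(\Omega U)\equiv_1\Omega U$. For arbitrary $A,B$, we have $J(A)\le_1J(B)$ if and only if $A\preceq B$.*

*Proof.* Suppose $A=p^{-1}(\Theta N)\cap\psi^{-1}(\Omega U)$. On input $t$, let program $h(n)$ wait for $\psi(n)$ and $\varphi_{p(n)}(t)$, and then compute $\varphi_{\psi(n)}(t)$. All members of $U$ are total, so $h$ reduces $A$ to $\Omega U$. The converse is immediate.

The map $z\mapsto\varphi_z(0)$ gives $J(A)\preceq A$, and indices of constant functions give $A\le_mJ(A)$. The remaining assertions follow. ∎

**Theorem 1.** *For a 1-degree $\mathbf d$ the following are equivalent:*

(a) *$\mathbf d=d_1(\Omega L(F))$ for a strategy $F$ with $L(F)\ne\emptyset$;*

(b) *$\mathbf d\in\mathrm{Sp}(\mathrm{GN})$;*

(c) *$\mathbf d\in\mathrm{Sgm}$, and $\mathbf d$ contains $\Omega U$ for some $U\subseteq\mathcal R$;*

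(d) *$\mathbf d=d_1(J(A))$ for some nonempty $A\in\mathrm{Diff}$.*

*When they hold, $F$ in* (a) *can be chosen so that $L(F)\in\mathrm{NUM}^\subseteq$ and $\Omega L(F)\le_1\Omega V$ for every $a\in N$ and every $V\in\mathrm{BC}^a$ containing $L(F)$.*

By Lemma 1, $\mathrm{Sp}(\mathrm{GN})$ is therefore isomorphic to the order of the $\preceq$-degrees of nonempty sets in $\mathrm{Diff}$.

*Proof.* The implications (a) ⇒ (c) and (b) ⇒ (c) are (2) and (3). For (c) ⇒ (d), take $A=\Omega U$ and use (4) and Lemma 1.

To derive the other statements from (d), we let the first value of a function determine how many of its later values may be nonzero. A finite allowance keeps the set identifiable, while an infinite allowance leaves room to defeat a given strategy.

For a function or string $g$, let $w(g)$ be the number of arguments $x\ge1$ with $g(x)\ne0$. Fix $r\in\mathcal R$ and put $X=r^{-1}(\mathrm{Fin})$. For an arbitrary set $Y\subseteq X$ define
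$$U(Y)=\{g\in\mathcal R\mid g(0)\in Y\text{ and }w(g)\le|W_{r(g(0))}|\}.$$

**Lemma 2.** *We have $U(Y)\in\mathrm{NUM}^\subseteq$ and $\Omega U(Y)\preceq Y$. If $Y=P\cap X$ with $P\in\Pi_2$, then $U(Y)=L(F)$ for some strategy $F$.*

*Proof.* Each member of $U(Y)$ is zero almost everywhere, which gives the first assertion. The set $Q$ of all $z\in\Theta N$ satisfying
$$\forall t\,\exists s\;\big[\,w(\varphi_z^t)\le|W_{r(\varphi_z(0)),s}|\,\big]$$
is $\Pi_2$. Moreover, $z\in\Omega U(Y)$ exactly when $z\in Q$ and $\varphi_z(0)\in Y$. This gives the second assertion.

Now let $Y=P\cap X$ with $P=p^{-1}(\Theta N)$. For a nonempty string $\tau$, let $q(\tau)$ be a program that on input $x$ waits for $\varphi_{p(\tau(0))}(x)$ and then outputs $(\tau0^\omega)(x)$. With $n=g(0)$, put
$$F(g^t)=\begin{cases}t&\text{if }W_{r(n),t+1}\ne W_{r(n),t}\text{ or }w(g^t)>|W_{r(n),t}|,\\ q(\tau)&\text{otherwise,}\end{cases}$$
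where $\tau$ is the shortest nonempty prefix of $g^t$ that is followed in $g^t$ only by zeros.

If the first case occurs infinitely often, $F$ does not converge on $g$. It occurs finitely often exactly when $n\in X$ and $w(g)\le|W_{r(n)}|$. In that event $F$ converges to some $q(\tau)$ with $g=\tau0^\omega$, and this is an index of $g$ exactly when $n\in P$. So $L(F)=U(Y)$. ∎

**Lemma 3.** *Let $Y\subseteq X$ and $U(Y)\subseteq V\in\mathrm{BC}^a$. Then there is $h\in\mathcal R$ with*
$$Y\subseteq h^{-1}(\Omega V)\subseteq X .$$

*Proof.* Choose a strategy $G$ with $V\subseteq B^a(G)$. Program $h(n)$ computes the union of strings $\sigma_0\subset\sigma_1\subset\cdots$, where $\sigma_0$ has the single entry $n$. At stage $s$ there are two cases.

*Case 1:* $w(\sigma_s)+a+1>|W_{r(n),s}|$. Put $\sigma_{s+1}=\sigma_s0$.

*Case 2:* otherwise. Let $u=\sigma_s0^\omega$. Search by dovetailing for $t,y$ with $|\sigma_s|\le t<y$ such that $\varphi_{G(u^t)}$ takes the value $0$ at each of $y,\dots,y+a$. If they are found, put
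$$\sigma_{s+1}=\sigma_s\,0^{\,y-|\sigma_s|}\,1^{a+1}.$$
Then $u^t$ is a prefix of $\sigma_{s+1}$, and the hypothesis $G(u^t)$ has at least $a+1$ errors on every function extending $\sigma_{s+1}$.

By induction, $w(\sigma_s)\le|W_{r(n)}|$ whenever $\sigma_s$ is defined.

(i) Let $n\in Y$. Every function $u$ considered in Case 2 belongs to $U(Y)$, hence to $B^a(G)$. For large $t$ the function $\varphi_{G(u^t)}$ is thus defined and zero almost everywhere, so every search succeeds. Therefore $\varphi_{h(n)}$ is total, and it lies in $U(Y)\subseteq V$.

(ii) Let $n\notin X$. If some search fails, $\varphi_{h(n)}$ is not total and so is not in $V$. Suppose no search fails. Case 1 leaves $w$ unchanged, whereas $|W_{r(n),s}|\to\infty$. So Case 2 occurs infinitely often, with strictly increasing values of $t$. Hence $\varphi_{h(n)}\notin B^a(G)$, and again $\varphi_{h(n)}\notin V$. ∎

Assume (d), and write $A=P\cap X$ with $P\in\Pi_2$ and $X=r^{-1}(\mathrm{Fin})$. By Lemma 2 there is $F$ with $L(F)=U(A)\in\mathrm{NUM}^\subseteq$. This set is nonempty, since it contains $n0^\omega$ for each $n\in A$. Let $L(F)\subseteq V\in\mathrm{BC}^a$. Lemma 3 gives $A\subseteq h^{-1}(\Omega V)\subseteq X$, and therefore
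$$A=P\cap h^{-1}(\Omega V).$$
Thus $\Omega L(F)\preceq A\preceq\Omega V$. By Lemma 1,
$$\Omega L(F)\le_1J(A)\le_1\Omega V.$$
The choice $V=L(F)$ proves (a). The general case proves the last assertion of the theorem, and with it (b). ∎

**Conclusion 1.** *If $\mathrm{NUM}^\subseteq\subseteq\mathcal U\subseteq\bigcup_{a\in N}\mathrm{BC}^a$, then*
$$\mathrm{Sp}(\mathcal U)\cap\mathrm{Sgm}=\mathrm{Sp}(\mathrm{GN}).$$
*Moreover, $\mathrm{Sp}(\mathrm{NUM}^\subseteq)=\mathrm{Sp}(\mathrm{GN}^a)=\mathrm{Sp}(\mathrm{GN})$ for every $a\in N$.*

*Proof.* In the displayed equation, "$\subseteq$" follows from (c) ⇒ (b), and "$\supseteq$" from the last assertion of Theorem 1.

Lemma 1 gives $\Theta N\le_1\Omega U$ for every nonempty $U\subseteq\mathcal R$. By (4), it now suffices to show that each member of $\mathrm{NUM}^\subseteq$ or $\mathrm{GN}^a$ has a superset in the same class with index set in $\mathrm{Diff}$. For $\mathrm{NUM}^\subseteq$ this is (1). For $\mathrm{GN}^a$, observe that $z\in\Omega L^a(F)$ is the conjunction of
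$$\exists t_0\,\forall t\ge t_0\,\big[\varphi_z^t\text{ is defined}\to F(\varphi_z^t)=F(\varphi_z^{t_0})\big]$$
and
$$z\in\Theta N\ \ \&\ \ \forall t\,\big[\exists t'>t\ F(\varphi_z^{t'})\ne F(\varphi_z^t)\ \text{ or }\ \varphi_{F(\varphi_z^t)}=^a\varphi_z\big].$$
The first condition is $\Sigma_2$. The second is $\Pi_2$, because $=^a$ says that among any $a+1$ distinct arguments there is one where both functions converge and agree. ∎

Thus subsets of enumerable sets already yield the whole spectrum. The enumerable sets themselves do not.

**Theorem 2.** *Some degree in $\mathrm{Sp}(\mathrm{GN})$ contains no $\Omega U$ with $U\in\mathrm{NUM}$.*

*Proof.* Let $i_0<i_1<\cdots$ list the complement of a simple set, and put $X=\{i_n\mid n\in\mathrm{Fin}\}$. The list is recursive in $K$, so $X\in\Sigma_2-\Pi_2$. Also, $X$ has no infinite recursively enumerable subset. By Theorem 1, $d_1(J(X))\in\mathrm{Sp}(\mathrm{GN})$.

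Suppose that $U=\{u_0,u_1,\dots\}$ is effectively enumerated and $\Omega U\equiv_1J(X)$. Then
$$X=h^{-1}(\Omega U),\qquad \Omega U=P\cap\psi^{-1}(X)$$
for some $h\in\mathcal R$, $P\in\Pi_2$ and partial recursive $\psi$.

Let program $v(n,k)$ copy the values of $\varphi_{h(n)}$ in order. It releases a value only after finding some $u_i$ that extends the resulting string. In parallel it enumerates $K$. If $k$ appears, it stops copying and computes some $u_i$ extending the string released so far. Then

(5) $v(n,k)\in\Omega U$ if and only if $n\in X$ or $k\in K$.

Consequently $E=\{\psi(v(n,k))\mid n\in N,\ k\in K\}$ is a recursively enumerable subset of $X$, and so is finite. By the recursion theorem with parameters there is $k\in\mathcal R$ such that, with $z_n=v(n,k(n))$,
$$k(n)\in K\iff\psi(z_n)\text{ is defined and not in }E.$$
If $k(n)\in K$, then $\psi(z_n)\in E$ by the definition of $E$, a contradiction. So $k(n)\notin K$ for all $n$, and $\psi(z_n)$ is either undefined or in $E\subseteq X$. By (5), $n\in X$ exactly when $z_n\in P$ and $\psi(z_n)$ is defined. This puts $X$ in $\Pi_2$, which is false. ∎

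## 3. Degrees

**Theorem 3.** *Let $\mathbf d\in\mathrm{Sp}(\mathrm{GN})$ and $\mathbf d\ne d_1(\Theta N)$. Then:*

(a) *every countable partial order embeds into $\mathrm{Sp}(\mathrm{GN})$ below $\mathbf d$;*

(b) *infinitely many degrees of $\mathrm{Sgm}$ below $\mathbf d$ contain no index set, and so lie outside $\mathrm{Sp}(\mathrm{GN})$.*

*Proof.* By Theorem 1, $\mathbf d=d_1(J(A))$ with $A\in\mathrm{Diff}-\Pi_2$. We split $A$ into independent pieces. The additional set $C$ in the next lemma is needed only for Theorem 4; here one may take $C=A$.

**Lemma 4.** *Let $A,C\in\mathrm{Diff}-\Pi_2$, where $A=P\cap X$ with $P\in\Pi_2$ and $X\in\Sigma_2$. Then $X$ can be partitioned into uniformly $\Sigma_2$ sets $X_0,X_1,\dots$ such that the sets $A_i=P\cap X_i$ satisfy, for all $i$,*
$$A_i\not\preceq A-A_i,\qquad C\not\preceq A-A_i,\qquad A_i\notin\Pi_2.$$

*Proof.* The construction is recursive in $K$. With this oracle we enumerate the infinite set $X$ without repetition as $x_0,x_1,\dots$. We can also enumerate the complements of $\Pi_2$ sets and decide the domains of partial recursive functions, uniformly.

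List effectively all pairs $(P_e,\psi_e)$ allowed in Definition 3. For all $e,i$ we impose the two requirements
$$A_i\ne P_e\cap\psi_e^{-1}(A-A_i),\qquad C\ne P_e\cap\psi_e^{-1}(A-A_i),$$
and call $i$ their *colour*. Arrange all requirements effectively as $R_0,R_1,\dots$.

At the start of stage $s$, the elements $x_0,\dots,x_{s-1}$ have been distributed among the $X_i$. Together with $s$ steps of the other enumerations, this gives a current approximation to each side of each requirement. However the elements are distributed, these approximations converge pointwise to the true sides.

Let $m(k,s)$ be the largest $\ell$ such that, at some stage $s'$ with $\ell\le s'\le s$, the approximations to the two sides of $R_k$ agreed below $\ell$. Then $m(k,s)$ is nondecreasing in $s$, and it is unbounded exactly when $R_k$ fails. At stage $s$, take the least $k\le s$ with $m(k,s)>x_s$, and put $x_s$ into $X_i$, where $i$ is the colour of $R_k$. If there is no such $k$, put $x_s$ into $X_0$.

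Suppose $R_k$, of colour $i$, is the first requirement that fails. Choose $M$ with $m(j,s)\le M$ for all $j<k$ and all $s$. Given $x\ge M$, we can find with oracle $K$ a stage $s\ge k$ such that $m(k,s)>x$. If $x$ is enumerated at stage $s$ or later, it goes into $X_i$. Hence $X-X_i$ is recursive in $K$, and
$$A-A_i=P\cap(X-X_i)\in\Pi_2.$$
Since $R_k$ fails, its left side, $C$ or $A_i$, is also $\Pi_2$. The first alternative contradicts the hypothesis on $C$. The second gives $A=A_i\cup(A-A_i)\in\Pi_2$, again a contradiction.

So all requirements hold. Since $\emptyset\preceq B$ for every $B$, no $A_i$ is empty. Then no $A-A_i$ is empty, and $A_i\not\preceq A-A_i$ implies $A_i\notin\Pi_2$. ∎

(a) For a nonempty recursive set $M$ put
$$A_M=\bigcup_{i\in M}A_i=A-\bigcup_{j\notin M}X_j .$$
The last union is $\Sigma_2$, so $M\subseteq M'$ implies $A_M\preceq A_{M'}\preceq A$. If instead $i\in M-M'$, then $A_M\preceq A_{M'}$ would give
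$$A_i\preceq A_M\preceq A_{M'}\preceq A-A_i,$$
contrary to Lemma 4. By Lemma 1 and Theorem 1, the map $M\mapsto d_1(J(A_M))$ therefore embeds the nonempty recursive sets, ordered by inclusion, into $\mathrm{Sp}(\mathrm{GN})$ below $\mathbf d$.

By Mostowski [10], there is a recursive partial order $\sqsubseteq$ on $N$ into which every countable partial order embeds. The map $n\mapsto\{m\mid m\sqsubseteq n\}$ embeds it into the nonempty recursive sets. This proves (a).

(b) The following fact belongs to the theory of precomplete numberings (cf. [12]). We include its short proof.

**Lemma 5.** *If $I$ is an index set and $I\le_mB\oplus C$, then $I\le_mB$ or $I\le_mC$.*

*Proof.* Let $f$ be the reduction. The recursion theorem with parameters gives a recursive $p$ such that $\varphi_{p(z,k)}$ equals $\varphi_z$ if $f(p(z,k))$ is even, and equals $\varphi_k$ otherwise.

If for each $z$ some $k$ makes this value even, search for such a $k$ and send $z$ to $f(p(z,k))/2$. This reduces $I$ to $B$. Otherwise there is $z_0$ for which the value is always odd, and $k\mapsto(f(p(z_0,k))-1)/2$ reduces $I$ to $C$. ∎

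The sets $J(A_i)$ are pairwise incomparable under $\le_m$. For $i\ge1$ put $E_i=J(A_0)\oplus J(A_i)$. Then $\Theta N\le_1E_i\le_1J(A)$. If an index set were equivalent to $E_i$, Lemma 5 would make $J(A_0)$ and $J(A_i)$ comparable. Lemma 5 also gives $J(A_i)\not\le_mE_j$ for distinct $i,j\ge1$, so the $E_i$ have distinct degrees. ∎

**Conclusion 2.** *The inclusion* (3) *is proper.*

Indeed, Theorem 3 applies to $d_1(\Omega\mathrm{Bound})$, which is in the spectrum by Theorem 1(c). An explicit omitted degree is that of $\Theta N\oplus\mathrm{Fin}$: by Lemma 5, an index set of this degree would be $\Pi_2$ or $\Sigma_2$, which is impossible.

One might hope to assign a degree of the spectrum to every identifiable set by passing to a simplest identifiable superset. Such a superset need not exist.

**Theorem 4.** *There is a nonempty $U\in\mathrm{NUM}^\subseteq$ with the following properties:*

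(a) *$\Omega V\notin\Pi_2$ for every $V\in\mathrm{GN}$ containing $U$;*

(b) *if $C\le_1\Omega V$ for every such $V$, then $C\in\Pi_2$.*

*In particular, the degrees of these sets $\Omega V$ have no least element.*

*Proof.* Use the sets $U(Y)$ of Section 2 with $r$ the identity. List, not necessarily effectively, the members $C_0,C_1,\dots$ of $\mathrm{Diff}-\Pi_2$ and the $\Pi_2$ subsets $Q_0,Q_1,\dots$ of $\mathrm{Fin}$. We choose sets $\mathrm{Fin}=Z_0\supseteq Z_1\supseteq\cdots$ with
$$Z_k\in\Sigma_2-\Pi_2,\qquad \mathrm{Fin}-Z_k\in\Sigma_2,\qquad C_k\not\preceq Z_{k+1}.$$
Given $Z_k$, apply Lemma 4 with $P=N$, $X=Z_k$ and $C=C_k$, and take $Z_{k+1}=X_1$. The first two conditions are preserved. The third holds because $X_1\preceq Z_k-X_0$.

If $Z_k\subseteq Q_k$, then $Z_k=Q_k-(\mathrm{Fin}-Z_k)$ would be $\Pi_2$. So we can pick $y_k\in Z_k-Q_k$. Put $Y=\{y_0,y_1,\dots\}$ and $U=U(Y)$.

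(a) If $\Omega V$ were $\Pi_2$, Lemma 3 would give a $\Pi_2$ set between $Y$ and $\mathrm{Fin}$. This set would be some $Q_k$, but $y_k\notin Q_k$.

(b) The set $Y_k=Z_k\cup\{y_0,\dots,y_{k-1}\}$ contains $Y$, and $Y_k\le_mZ_k$. By Lemma 2, $U\subseteq U(Y_k)\in\mathrm{GN}$ and $\Omega U(Y_k)\preceq Z_k$. Hence $C\preceq Z_k$ for every $k$. So $C$ belongs to $\mathrm{Diff}$ and differs from every $C_k$, which means that $C\in\Pi_2$. ∎

## 4. Behaviourally correct identification

Conclusion 1 determines $\mathrm{Sp}(\mathrm{BC}^a)$ inside the segment. We do not describe all of it outside the segment, but we can find its greatest element. Recall that $\mathrm{Cof}$ is $\Sigma_3$-complete [11].

**Theorem 5.** *For every $a\in N$, the greatest element of $\mathrm{Sp}(\mathrm{BC}^a)$ is $d_1(\mathrm{Cof})$.*

*Proof.* Each $\Omega B^a(G)$ is $\Sigma_3$, so $d_1(\mathrm{Cof})$ is an upper bound. Consider the following variant of the self-describing sets of [4]:
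$$U=\{g\in\mathcal R\mid\text{for almost all }t,\ \varphi_{g(t)}(y)=g(y)\text{ for all }y>t\}.$$
Its index set is $\Sigma_3$. It lies in $\mathrm{BC}^0$: on $g^t$, output a program that follows the data up to $t$ and $\varphi_{g(t)}$ beyond $t$. It remains to prove $\mathrm{Cof}\le_m\Omega V$ whenever $U\subseteq V\subseteq B^a(G)$.

By the recursion theorem and an injective $s$-$m$-$n$ function, we may use a recursive family of pairwise distinct programs $e_{k,n},e'_{k,n}$ whose behaviour is prescribed by the construction below. The two programs of a pair always receive the same values. Let $\sigma_0$ be empty.

*Phase $k$.* Given $\sigma_k$, put $g_{k,n}=\sigma_k(e_{k,n})^\omega$. At step $s=0,1,\dots$, for each $n$, give the programs $e_{k,n},e'_{k,n}$ the value $e_{k,n}$ at every $y\in W_{n,s}$ with $y\ge|\sigma_k|$. Then look for $n\le s$, $t\ge|\sigma_k|$ and a set
$$H\subseteq\{t+1,\dots,s\}-W_{n,s},\qquad |H|=a+1,$$
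such that program $G(g_{k,n}^t)$ outputs $e_{k,n}$ within $s$ steps on every element of $H$.

The phase ends as soon as such a triple is found. Take the first one, and obtain $\sigma_{k+1}$ from the string $g_{k,n}^s$ by changing its entries on $H$ to $e'_{k,n}$. The values given so far to the selected pair $e_{k,n},e'_{k,n}$ agree with $\sigma_{k+1}$. From now on this pair copies $\bigcup_j\sigma_j$.

Suppose every phase ends. Then $g=\bigcup_j\sigma_j$ is total recursive, and each of its values is an index of $g$. So $g\in U$. But each phase supplies a new $t$ for which $G(g^t)$ makes at least $a+1$ errors on $g$. This contradicts $U\subseteq B^a(G)$.

Hence some phase $k$ never ends. If $W_n$ is cofinite, program $e_{k,n}$ computes $g_{k,n}$ almost everywhere, so $g_{k,n}\in U\subseteq V$. Now let $W_n$ be coinfinite and $t\ge|\sigma_k|$. Since the phase does not end, $G(g_{k,n}^t)$ is correct on at most $a$ of the infinitely many $y>t$ outside $W_n$. So $g_{k,n}\notin V$. Sending $n$ to an index of $g_{k,n}$ therefore reduces $\mathrm{Cof}$ to $\Omega V$. ∎
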